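# Exact Minimax Uniform Risk in Gaussian Recent History Functional Linear Models for Sparse Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recent history functional linear model when each subject is observed with nondegenerate error at a bounded number of random times. The window and a finite basis in the lag direction are known, and the induced predictors have nonsingular covariance. The coefficient functions lie in a known Hölder ball of order $r>1$, while the means, covariances and design density are unknown and only Lipschitz. For Gaussian data we prove that the minimax supremum norm risk for the regression surface is asymptotic to $C(\log n/n)^{r/(2r+1)}$, and we determine $C$. One estimator attains the exact constant on every open subset of the parameter space. It yields simultaneous confidence bands whose constant width is asymptotically within any prescribed factor greater than one of the smallest possible. Without normality, the same estimator retains the rate under bounded fourth moments.

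**Keywords:** Exact constant; Functional data analysis; Measurement error; Optimal recovery; Semiparametric efficiency; Sparse design

## 1. Introduction

We ask how accurately a regression surface can be recovered from longitudinal data with a few noisy measurements per subject. No single predictor trajectory can be reconstructed consistently from such data, so the regression must be learned from covariances between visits.

Consider the recent history functional linear model of Kim, Şentürk and Li (2011),

$$E\{Y(t)\mid X(s),\,s\in\Delta_t\}=\alpha(t)+\int_{\Delta_t}\beta(s,t)X(s)\,ds,\qquad \beta(s,t)=\sum_{k=1}^K b_k(t)\varphi_k(s-t+\delta_1),\tag{1}$$

where $\Delta_t=[t-\delta_1,t-\delta_2]$ and the $\varphi_k$ are given. It is related to the historical model of Malfait and Ramsay (2003) and the functional varying coefficient model of Şentürk and Müller (2010). Building on Yao et al. (2005), Kim et al. insert smoothed covariance surfaces into the normal equations. For fixed $K$, their Theorem 1 bounds the uniform error by $O_p(n^{-1/2}h^{-2})$ when the surface bandwidths are of order $h$. Their bandwidth conditions make this bound at best $n^{-1/4}$.

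Li and Hsing (2010) and Zhang and Wang (2016) obtained the sharper uniform rate $(\log n/n)^{1/3}$ for a twice differentiable covariance surface under sparse sampling. Liu et al. (2019) extended uniform consistency in (1) to several predictors, and Kneip et al. (2026) treated densely observed historical models with a concurrent term. Yan and Yao (2026) found minimax rates, up to constants, for prediction risk in discretely observed function-on-function regression. These results do not determine the smallest attainable uniform error in (1).

Exact supremum norm constants are known for ordinary nonparametric regression and white noise, through Korostelev (1993), Donoho (1994a) and, for random designs, Gaïffas (2007). Wang (2003) and Cheng et al. (2016) showed how within-subject correlation improves efficiency in longitudinal regression with observed covariates. Here the covariate is a latent integral, and the nuisance covariance surface is rougher than $b$. In addition, the likelihood does not factor over time intervals.

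Our main result gives the exact asymptotic minimax risk in (1) for Gaussian data, with known lags, basis and Hölder ball, boundedly many visits, and Lipschitz nuisance functions. For twice differentiable coefficients the rate is $(\log n/n)^{2/5}$. The main contribution is the constant, for which we know of no precedent in functional regression with a sparse noisy predictor. We combine the one-step and sample splitting methods of semiparametric theory (Schick, 1986; Bickel et al., 1993) with the optimal recovery weights of Donoho (1994b). The lower bound adapts the signed bumps of Korostelev and Donoho to covariance kernels.

Section 2 describes the data. Section 3 introduces the efficient information, the estimator and the theorems. Section 4 treats parameter selection and Section 5 discusses limitations. Assumptions, proofs and auxiliary estimators are in the Appendices.

## 2. Data and model

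Fix $0<\delta_2<\delta_1<T$, and put $\mathcal T=[0,T]$, $\mathcal T_0=[\delta_1,T]$ and $\Delta=[0,\delta_1-\delta_2]$. The components of $\varphi=(\varphi_1,\dots,\varphi_K)^\top$ are linearly independent Lipschitz functions on $\Delta$. Write $\varphi_t(s)=\varphi(s-t+\delta_1)1(s\in\Delta_t)$ and $\tilde X(t)=\int\varphi_tX$.

Let $Z=(X,Y)^\top$ have mean $\mu$ and $2\times2$ covariance kernel $G(t,s)=\operatorname{cov}\{Z(t),Z(s)\}$. For independent subjects $i=1,\dots,n$ we observe

$$T_{ij},\qquad Z_{ij}=Z_i(T_{ij})+e_{ij},\qquad j=1,\dots,N_i .$$

The visit times have density $f$ and are labelled in random order. The errors have covariance matrix $\Omega$. Put $p_J=P(N_i=J)$ and $V(t)=G(t,t)+\Omega$.

With $\gamma_t(s)=\int G_{11}(s,s')\varphi_t(s')\,ds'$, model (1) implies

$$G_{21}(t,s)=\gamma_t(s)^\top b(t),\qquad t\in\mathcal T_0,\ s\in\Delta_t.\tag{2}$$

We use only (2), which is equivalent to (1) for Gaussian processes. Integration against $\varphi_t$ gives the normal equations of Kim et al. (2011),

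$$v(t)b(t)=\theta(t),\qquad v(t)=\int\varphi_t\gamma_t^\top,\qquad\theta(t)=\int\varphi_t(s)G_{21}(t,s)\,ds.\tag{3}$$

For $g\in\mathbb R^K$ let $\|g\|_\varphi=\sup_{u\in\Delta}|\varphi(u)^\top g|$. Fix $r>1$, put $m=\lceil r\rceil-1$, and define

$$[b]_r=\sup_{t\ne t'}\frac{\|b^{(m)}(t)-b^{(m)}(t')\|_\varphi}{|t-t'|^{r-m}},\qquad h=\Big(\frac{\log n}{n}\Big)^{1/(2r+1)},\qquad\psi_n=h^r .$$

Thus $nh\psi_n^2=\log n$. The loss $\|\tilde\beta-\beta\|_\infty$ is the supremum over $t\in\mathcal T_0$ and $s\in\Delta_t$, boundaries included.

The parameter is $\vartheta=(p,f,\mu,G,\Omega)$. Let $\Theta$ be the set of parameters allowed by (A1)–(A4) of Appendix A, which include $[b]_r\le L$. We give $\Theta$ the supremum distance.

## 3. Estimation and asymptotic properties

### 3.1. Efficient information

Single out a visit at time $t\in\mathcal T_0$, and let $x=(t_1,\dots,t_J)$ list the other visit times of that subject. Define

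$$\nu(dx)=(J+1)p_{J+1}\prod_{j=1}^Jf(t_j)\,dt_j,\qquad J=0,1,\dots .$$

The expected sum of a function of $(t,x)$ over the visits of one subject is its integral against $f(t)\,dt\,\nu(dx)$. Let $\Sigma=\Sigma(t,x)$ be the covariance matrix of the subject's stacked observations, with the visit at $t$ in block $0$. For matrix valued functions $P,P'$ of $x$, put

$$\langle P,P'\rangle_t=\frac{f(t)}2\int\operatorname{tr}(\Sigma^{-1}P\Sigma^{-1}P')\,\nu(dx).\tag{4}$$

A local change of the model at time $t$ is a pair $\eta=(D,d)$. The symmetric $2\times2$ matrix $D$ is the change in $V(t)$, and $d\in L^2(\mathcal T;\mathbb R^{2\times2})$ is the change in $G(t,\cdot)$. We identify $\eta$ with the symmetric matrix $\eta[x]$ whose blocks $(0,0)$, $(0,j)$ and $(j,0)$ are $D$, $d(t_j)$ and $d(t_j)^\top$, and whose other blocks vanish.

Let $\Delta_t^+=\{s\in\mathcal T_0:t\in\Delta_s\}$. For $g\in\mathbb R^K$, let $\mathcal F_t(g)$ consist of the pairs satisfying

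$$d_{21}(s)=\gamma_t(s)^\top g\quad(s\in\Delta_t),\qquad d_{12}(s)=b(s)^\top\!\int\varphi_s\,d_{11}\quad(s\in\Delta_t^+).\tag{5}$$

The first condition says that $b(t)$ changes by $g$. The second preserves (2) for the later responses whose windows contain $t$.

Let $\eta_t(g)$ be the element of $\mathcal F_t(g)$ with the smallest norm in (4). It is linear in $g$, and we define the efficient information $I(t)$ by

$$g^\top I(t)g'=\langle\eta_t(g),\eta_t(g')\rangle_t.\tag{6}$$

With $\mathbf e_k$ denoting a coordinate vector, put

$$\eta_{t,k}=\eta_t\{I(t)^{-1}\mathbf e_k\},\qquad \Psi_t(P)=\big(\langle\eta_{t,k},P\rangle_t\big)_{k\le K}.$$

For positive definite $I$, define

$$\omega(I)=\sup\Big\{\|g(0)\|_\varphi:\ g:\mathbb R\to\mathbb R^K,\ [g]_r\le L,\ \int g^\top Ig\le\frac2{2r+1}\Big\},\qquad C(\vartheta)=\max_{t\in\mathcal T_0}\omega\{I(t)\}.\tag{7}$$

When $K=1$, rescaling gives

$$C(\vartheta)=\omega_r\,L^{1/(2r+1)}\Big\{\frac{2\|\varphi\|_\infty^2}{(2r+1)\min_tI(t)}\Big\}^{r/(2r+1)}.$$

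Here $\omega_r$ is the optimal recovery constant of Donoho (1994a): the largest $g(0)$ among real functions whose usual Hölder seminorm and $L^2$ norm are at most one.

**Example.** The gain over raw cross-covariances can be arbitrarily large. Take $T=1$, $f=1$, $N_i=2$, $K=1$, $\varphi=1$ and $\Omega=\mathrm{Id}$. Let $X$ and $Y$ be independent centered Gaussian variables, constant in time, with variances $1$ and $\varsigma^2$. With $\delta=\delta_1-\delta_2$, we have $\gamma_t=\delta$ and $v=\delta^2$.

The moment estimator of $\theta/v$ on an interval $B$ of length $\ell$ is

$$(2\delta^2n\ell)^{-1}\sum_i\sum_{j\ne j'}Y_{ij}X_{ij'}1(T_{ij}\in B,\ T_{ij'}\in\Delta_{T_{ij}}).$$

Its variance is $(1+\varsigma^2)/(n\ell\delta^3)$. On the other hand, the product $X_{ij'}(Y_{ij}-Y_{ij'})$ has variance $4$, and its covariance with the Gaussian score in direction $\eta$ is $d_{21}(T_{ij'})$. The Cauchy–Schwarz inequality gives $I(t)\ge\delta^3/2$. The efficient variance $\{n\ell I(t)\}^{-1}$ is therefore at most $2/(n\ell\delta^3)$ for every $\varsigma$.

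### 3.2. Proposed estimation algorithm

*Step 1: pilot.* From $\lceil n/\log n\rceil$ subjects, compute the estimates $\hat p,\hat f,\hat\mu,\hat G,\hat V,\hat b$ of Appendix C. Substituting them in the definitions above gives $\hat\gamma,\hat v,\hat\Sigma,\hat{\mathcal F},\hat I,\hat\eta,\hat\Psi$. The later steps use the other $n_1$ subjects.

*Step 2: corrected scores.* For visit $j$ of subject $i$, put $t=T_{ij}$ and let $x$ list the other times. Stack the observations, centered by $\hat\mu$, in a vector $\mathbf z$ with visit $j$ first. For $t\in\mathcal T_0$, let $q_{ij}$ have components

$$q_{ij,k}=\tfrac12\operatorname{tr}\{\hat\Sigma^{-1}\hat\eta_{t,k}[x]\hat\Sigma^{-1}(\mathbf z\mathbf z^\top-\hat\Sigma)\}.$$

Divide $\mathcal T_0$ into $\lceil|\mathcal T_0|/(h\log^{1/4}n)\rceil$ equal blocks. Divide each block into $k_n=\lceil\log^{1/2}n\rceil$ equal bins, whose length is $\ell\asymp h\log^{-1/4}n$. For each bin $B$, put

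$$S_{iB}=\frac1\ell\Big[\sum_jq_{ij}1(T_{ij}\in B)+\int_B\{\hat b(t)-\kappa_i(t)\}\,dt\Big].\tag{8}$$

The term $\kappa_i(t)$, defined in (C.3), removes the first order effect of the pilot errors at other times.

*Step 3: recovery weights.* For $(u,t)\in\Delta\times\mathcal T_0$, let $\mathcal N$ contain the bins in the block of $t$ and in the adjacent blocks. Let $\hat I_{\mathcal N}$ be the value of $\hat I$ at the midpoint of the block of $t$. Define the dual norms

$$\|y\|_{\mathcal N}^2=n\ell\sum_{B\in\mathcal N}y_B^\top\hat I_{\mathcal N}y_B,\qquad\|w\|_*^2=\frac1{n\ell}\sum_{B\in\mathcal N}w_B^\top\hat I_{\mathcal N}^{-1}w_B .$$

Put $\tau^2=2\log n/(2r+1)$, except in the first and last blocks, where this value is divided by $c_r^3$. Here $c_r=1+\sum_{j=1}^{m+1}|a_j|j^r$, and the $a_j$ solve $\sum_ja_j(-j)^k=1$ for $0\le k\le m$.

Writing $\bar g_B$ for the average of $g$ over $B$, choose $w$ to attain

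$$W(u,t)=\min_w\{\operatorname{bias}(w)+\tau\|w\|_*\},\qquad\operatorname{bias}(w)=\sup_{[g]_r\le L}\Big|\varphi(u)^\top g(t)-\sum_{B\in\mathcal N}w_B^\top\bar g_B\Big|.\tag{9}$$

*Step 4: averaging.* Put $\xi_i=\sum_{B\in\mathcal N}w_B^\top S_{iB}$. Clip each $\xi_i$ at $\pm(h\psi_n)^{-1}$, average over the $n_1$ subjects, and clip the average at $\pm\log n$. The result is $\hat\beta(t-\delta_1+u,t)$. We compute it on a grid of mesh $1/n$ in $(u,t)$ and use the nearest grid point elsewhere. If any step is undefined, set $\hat\beta=0$.

**Theorem 1.** *Under (A1)–(A4) and the Gaussian assumption (B) of Appendix A, for every nonempty relatively open $\mathcal U\subset\Theta$,*

$$\lim_{n\to\infty}\psi_n^{-1}\inf_{\tilde\beta}\sup_{\vartheta\in\mathcal U}E_\vartheta\|\tilde\beta-\beta\|_\infty=\lim_{n\to\infty}\psi_n^{-1}\sup_{\vartheta\in\mathcal U}E_\vartheta\|\hat\beta-\beta\|_\infty=\sup_{\vartheta\in\mathcal U}C(\vartheta)\in(0,\infty),$$

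*where the infimum is over all estimators.*

The estimator does not depend on $\mathcal U$. Taking $\mathcal U=\Theta$ gives the global minimax risk. Shrinking $\mathcal U$ to a point shows that $C(\vartheta)$ is the local minimax constant. The lower bound holds $p,f,\mu,\Omega$ fixed, so knowing them would not reduce this constant.

Clipping is a standard protection against heavy tails; see Catoni (2012) for a refined form. It allows the rate to survive without normality.

**Theorem 2.** *Under (A1)–(A5) of Appendix A, $E\|\hat\beta-\beta\|_\infty\le c\psi_n$ for all large $n$, uniformly over the distributions satisfying these assumptions.*

If $G_{11}$ and $G_{21}$ are twice continuously differentiable, then (3) shows that $[b]_2<\infty$. The rate is then $(\log n/n)^{2/5}$, compared with the bound of at best $n^{-1/4}$ in Kim et al. (2011).

### 3.3. Asymptotic confidence bands for the regression surface

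Put $\hat C=\max_{\mathcal N}\omega(\hat I_{\mathcal N})$, or $\hat C=0$ if this is undefined.

**Theorem 3.** *Under (A1)–(A4) and (B), $\hat C\to C(\vartheta)$ in probability uniformly on $\Theta$, and for every $\epsilon\in(0,1)$,*

$$\inf_{\vartheta\in\Theta}P_\vartheta\{\|\hat\beta-\beta\|_\infty\le(1+\epsilon)\hat C\psi_n\}\to1.$$

*Conversely, for every $\vartheta_0\in\Theta$ and every neighborhood $\mathcal U$ of $\vartheta_0$ in $\Theta$,*

$$\sup_{\tilde\beta}\inf_{\vartheta\in\mathcal U}P_\vartheta\{\|\tilde\beta-\beta\|_\infty\le(1-\epsilon)C(\vartheta_0)\psi_n\}\to0.\tag{10}$$

Thus a band of half-width $(1-\epsilon)C(\vartheta_0)\psi_n$ has worst case coverage tending to zero near $\vartheta_0$, however it is centered.

## 4. Issues in implementation and parameter selection

Computing $\hat\eta_t$ is a linearly constrained least squares problem, and (9) is convex. Apart from the lags and the basis, the inputs are $r$ and $L$.

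The value of $L$ matters for the exact constant and the bands, but not for the rate. If only $[b]_r\le L'$ holds, the bias bound is multiplied by $\max(1,L'/L)$ and the proof of Theorem 2 is otherwise unchanged. For Theorem 2, the bound on $N_i$ can be enforced by discarding visits at random, and nonsingularity of $\Omega$ by adding independent Gaussian noise.

## 5. Discussion

We have determined the first order uniform minimax risk in the Gaussian recent history model. The constant combines an optimal recovery problem with an information matrix that accounts for the whole record of each subject, including later responses.

The constant is exact for the class of Lipschitz kernels restricted only by (2). Our upper bound remains valid if the kernel is known to be smoother, or if the residual is independent of the entire predictor path, but we do not claim that the constant is then optimal. We do not treat unknown lags, growing $K$, adaptation to $r$, or exact constants for non-Gaussian laws. The results are asymptotic, and finite sample performance has not been studied.

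## Appendix A. Assumptions

Fix $r>1$, positive constants $L,M,M'$ and an integer $\bar N\ge2$. The Lipschitz norm of a function is its supremum norm plus its Lipschitz constant.

**(A1)** The counts, visit times, processes and errors are mutually independent, and each family is i.i.d. We have $1\le N_i\le\bar N$ and $P(N_i\ge2)\ge1/M$. The density $f$ is at least $1/M$ and has Lipschitz norm at most $M$.

**(A2)** The Lipschitz norms of $\mu$ and $G$ are less than $M$. The errors have mean zero, and the eigenvalues of $\Omega$ lie in $[1/M,M]$.

**(A3)** Equation (2) holds, and the smallest eigenvalue of $v(t)$ exceeds $1/M$ for every $t\in\mathcal T_0$.

**(A4)** $[b]_r\le L$.

**(A5)** $\sup_tE|Z(t)|^4+E|e_{ij}|^4\le M'$.

**(B)** The process $Z$ and the errors are Gaussian.

Conditions (A2) and (B) imply (A5) for a suitable $M'$. By (3), the Lipschitz norm of $b$ is bounded on $\Theta$.

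## Appendix B. Proofs

Throughout, $n$ is large, $c$ denotes a constant, and $|\cdot|$ is the Euclidean or Frobenius norm. Put $\rho_n=n^{-1/4}\log^2n$. Call the pilot *good* if its uniform errors are at most $c\rho_n$, as in (C.1). This has probability at least $1-c/n$.

In the upper bounds we condition on a good pilot. All remainders there are uniform over the model and over good pilots. The eigenvalues of $\Sigma$, $\hat\Sigma$, $v$ and $\hat v$ lie in $[1/c,c]$. We take measurable versions of all minimizers.

Taylor's formula and the equivalence of norms on polynomials give, on any interval $U$ of length between $1$ and $2$,

$$\max_{k\le m}\sup_U|g^{(k)}|\le c\{[g]_r+\|g\|_{L^2(U)}\}.\tag{B.1}$$

Hence $0<\omega(I)<\infty$. The rescaling $g\mapsto a^rg(\cdot/a)$ gives

$$\omega(aI)=a^{-r/(2r+1)}\omega(I),\qquad a>0.\tag{B.2}$$

Since $\omega$ is also nonincreasing in the matrix order, it is continuous.

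**Lemma 1.** *The following hold for the true parameter and for a good pilot.*

1. *The eigenvalues of $I(t)$ lie in $[1/c,c]$.*
2. *$\Psi_t(\eta)=g$ for all $\eta\in\mathcal F_t(g)$, and $\langle\eta_{t,k},\eta_{t,k'}\rangle_t=\{I(t)^{-1}\}_{kk'}$.*
3. *$\|\eta_t(g)\|_\infty\le c|g|$.*

*Moreover, $|\hat I(t')-I(t)|\le c(\rho_n+|t-t'|^{1/2})$. The same bound compares two elements of $\Theta$, with their distance in place of $\rho_n$.*

*Proof.* The eigenvalue bounds and (A1) give

$$\langle\eta,\eta\rangle_t\asymp E(N_i)|D|^2+2E\{N_i(N_i-1)\}\int|d|^2f\asymp|D|^2+\|d\|_2^2 .$$

The set $\mathcal F_t(g)$ is a closed affine space containing an element of norm at most $c|g|$. Every element satisfies $\int\varphi_td_{21}=v(t)g$, so its norm is at least $|g|/c$. This proves part 1.

The minimizer is orthogonal to $\mathcal F_t(0)$. Hence $\langle\eta_t(g'),\eta\rangle_t=g'^\top I(t)g$ for $\eta\in\mathcal F_t(g)$, which proves part 2.

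For part 3, let $(D,d)=\eta_t(g)$ and regard $d(s)$ as a vector in $\mathbb R^4$. In the inner product with $(0,d')$, separate the terms in which $d$ and $d'$ are evaluated at the same visit:

$$\langle(D,d),(0,d')\rangle_t=\int d'(s)^\top\mathcal M(s)d(s)\,ds+O(|g|\,\|d'\|_1).$$

Here $\mathcal M(s)$ is symmetric with eigenvalues in $[1/c,c]$.

Call an entry of $d(s)$ free if it is not prescribed by (5). Let $d'\in L^2$ be supported on the free entries. It can be completed to an element of $\mathcal F_t(0)$ by adding a function bounded by $c\|d'\|_1$. Orthogonality gives $|\int d'^\top\mathcal Md|\le c|g|\|d'\|_1$. Thus the free entries of $\mathcal M(s)d(s)$ are bounded by $c|g|$ almost everywhere. The prescribed entries of $d(s)$ obey the same bound by (5). Inverting the principal submatrix of $\mathcal M(s)$ on the free entries proves part 3.

Finally, take $|g|=1$ and overwrite the entries of $\eta_t(g)$ that are prescribed by $\hat{\mathcal F}_{t'}(g)$. The change is $O(\rho_n+|t-t'|)$ outside a set of measure $O(|t-t'|)$, and it is bounded on that set by part 3. The two inner products differ by $O(\rho_n+|t-t'|)$. Therefore

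$$g^\top\hat I(t')g\le g^\top I(t)g+c(\rho_n+|t-t'|^{1/2}).$$

Exchanging the roles gives the reverse inequality. The argument for two parameters is identical. ∎

**Lemma 2.** *$ES_{iB}=\bar b_B+O(\rho_n^2)$. Consequently $\|ES_i-\bar b\|_{\mathcal N}=o(1)$.*

*Proof.* A dot denotes a true quantity minus its pilot estimate. Given the times, $E(\mathbf z\mathbf z^\top)=\Sigma+O(\rho_n^2)$. Since $\dot\Sigma=O(\rho_n)$, replacing $(f,\nu)$ by its estimate costs $O(\rho_n^2)$. Thus

$$E\sum_jq_{ij}1(T_{ij}\in B)=\int_B\hat\Psi_t(\dot\Sigma)\,dt+O(\ell\rho_n^2).$$

We use the maps $\Upsilon$, $\zeta$, $P$ and $\mathcal R$ of Appendix C. We have $\dot\Sigma=\eta^\circ+P(\dot V,\dot G)$, where $\eta^\circ=(\dot V(t),\dot G(t,\cdot))$. Both $G$ and $\hat G$ satisfy (2), so

$$\dot G_{21}(t,s)=\hat\gamma_t(s)^\top\dot b(t)+\Upsilon_t(s;\dot G)+O(\rho_n^2),\qquad s\in\Delta_t.\tag{B.3}$$

Integration against $\varphi_t$ yields

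$$\dot b(t)=\hat v(t)^{-1}\int\varphi_t(s)\{\dot G_{21}(t,s)-\Upsilon_t(s;\dot G)\}\,ds+O(\rho_n^2).\tag{B.4}$$

For $s\in\Delta_t^+$, exchanging $s$ and $t$ in (B.3) gives

$$\dot G_{12}(t,s)=\hat b(s)^\top\!\int\varphi_s(s')\dot G_{11}(t,s')\,ds'+\hat\gamma_s(t)^\top\dot b(s)+O(\rho_n^2).$$

Insert (B.4) at time $s$ in this equation. Together with (B.3), it shows that $\eta^\circ-\zeta_t(\dot G)$ is uniformly within $O(\rho_n^2)$ of an element of $\hat{\mathcal F}_t\{\dot b(t)\}$. By Lemma 1,

$$\hat\Psi_t(\dot\Sigma)=\dot b(t)+\mathcal R_t(\dot V,\dot G)+O(\rho_n^2).$$

Conditioning on the times in (C.3) similarly gives $E\kappa_i(t)=\mathcal R_t(\dot V,\dot G)+O(\rho_n^2)$. Substitution in (8) proves the first claim. The second follows from $n\ell k_n\rho_n^4\to0$. ∎

**Lemma 3.** *The minimum in (9) is attained, and $W(u,t)\le\psi_n[\omega\{I(t)\}+o(1)]$ uniformly in $(u,t)$.*

*Proof.* We first bound

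$$W'=\sup\{\varphi(u)^\top g(t):[g]_r\le L,\ \|\bar g\|_{\mathcal N}\le\tau\}.$$

Take any sequence of parameters, good pilots, points $(u_n,t_n)$ and functions $g_n$ admissible for $W'$. Along a subsequence, $I(t_n)$ and $\hat I_{\mathcal N}$ have a common positive definite limit $I_*$.

Put $g_n^*(y)=\psi_n^{-1}g_n(t_n+hy)$, and let $\bar g_n^*$ be the step function of its bin averages. On the rescaled union of the bins in $\mathcal N$,

$$[g_n^*]_r\le L,\qquad\int\bar g_n^{*\top}\hat I_{\mathcal N}\bar g_n^*\le\tau^2/\log n .$$

On an interval $U$ as in (B.1) made of rescaled bins,

$$\|g_n^*-\bar g_n^*\|_{L^2(U)}\le c(\ell/h)\sup_U|(g_n^*)'|.$$

As $\ell/h\to0$, this term can be absorbed in the left side of (B.1). The derivatives of $g_n^*$ up to order $m$ are therefore bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^m$ to a function $g$.

If $t_n$ lies in an interior block, $g$ is defined on $\mathbb R$. By Fatou's lemma it is admissible in (7), so $\|g(0)\|_\varphi\le\omega(I_*)$.

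In an end block we obtain $g$ on a half-line, say $[0,\infty)$, with $\int_0^\infty g^\top I_*g\le2c_r^{-3}/(2r+1)$. Extend it by the reflection $g(-y)=\sum_ja_jg(jy)$ of Hestenes (1941). The derivatives up to order $m$ match at zero. Both the seminorm and the weighted $L^2$ norm grow by a factor of at most $c_r$. By (B.2) and $r>1$,

$$\|g(0)\|_\varphi\le c_r\,\omega(c_r^3I_*)\le\omega(I_*).$$

This proves the asserted bound for $W'$.

The remaining step is the duality argument of Donoho (1994b). The function

$$F(z)=\sup\{\varphi(u)^\top g(t):[g]_r\le L,\ \|z-\bar g\|_{\mathcal N}\le\tau\}$$

is concave, finite at zero, and nonnegative near zero. It therefore has a supergradient $w$ at zero. Hence $\varphi(u)^\top g(t)\le W'+w^\top(\bar g+y)$ whenever $[g]_r\le L$ and $\|y\|_{\mathcal N}\le\tau$. By symmetry, $\operatorname{bias}(w)+\tau\|w\|_*\le W'$. Every choice of weights satisfies the reverse inequality, so $W=W'$ and $w$ is a minimizer. ∎

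**Lemma 4.** *Under (A1)–(A5), unconditionally, $P(\|\hat\beta-\beta\|_\infty>c\psi_n)\le c/n$.*

*Proof.* Condition on a good pilot. For any weights $w$, Lemma 1 and the boundedness of the kernels in (C.2) give $|w^\top S_i|\le c\,\mathsf a_i\mathsf z_i$, where

$$\mathsf a_i=\sum_{B\in\mathcal N}|w_B|\Big\{1+\ell^{-1}\sum_j1(T_{ij}\in B)\Big\},\qquad\mathsf z_i=1+\sum_j|Z_{ij}|^2 .$$

The factor $\mathsf a_i$ depends only on the design. Since $|w|^2\asymp n\ell\|w\|_*^2$ and $k_n\ell\to0$,

$$E\mathsf a_i^2\le cn\|w\|_*^2,\qquad\mathsf a_i\le c(n/\ell)^{1/2}\|w\|_*.\tag{B.5}$$

For the weights in (9), Lemma 3 gives $\|w\|_*\le W/\tau\le c(nh)^{-1/2}$. By (A5), $E\xi_i^2\le c/h$. Lemmas 2 and 3 give $|E\xi_i-\varphi(u)^\top b(t)|\le c\psi_n$. Clipping changes the mean by at most $h\psi_nE\xi_i^2\le c\psi_n$.

By Bernstein's inequality, with probability at least $1-n^{-4}$, the average of the clipped variables differs from its mean by at most

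$$c\Big\{\Big(\frac{\log n}{nh}\Big)^{1/2}+\frac{\log n}{nh\psi_n}\Big\}=2c\psi_n .$$

Take a union bound over the $O(n^2)$ grid points. Extension from the grid costs $O(1/n)$, and the final clipping does not increase the error. Adding the probability of a bad pilot completes the proof. ∎

### Proof of Theorem 1

**Upper bound.** Fix $\mathcal N$ and any $w$ with $\|w\|_*=1$, and put $\xi=w^\top S_i$. The covariance formula for Gaussian quadratic forms and Lemma 1 give

$$f(t)\int E(qq^\top\mid t,x)\,\nu(dx)=\hat I(t)^{-1}+O(\rho_n).$$

The squares of the single visit terms therefore contribute $n\{1+o(1)\}$ to $E\xi^2$. The products from distinct visits, and the square of the term coming from the integrals in (8), contribute at most

$$c\Big(\sum_B|w_B|\Big)^2\le ck_nn\ell=o(n).$$

By the Cauchy–Schwarz inequality for the remaining cross term, $E\xi^2=n\{1+o(1)\}$.

Given the design, $E\mathsf z_i^k\le c^kk!$. Thus (B.5) gives $E|\xi|^k\le c^kk!\,n(n/\ell)^{(k-2)/2}$ for $k\ge3$. Expanding the exponential,

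$$\log Ee^{\lambda(\xi-E\xi)}\le\tfrac12\lambda^2n\{1+o(1)\}\qquad\text{if }\lambda(n/\ell)^{1/2}\to0 .$$

For $z\asymp(\log n)^{1/2}$, take $\lambda=z/n$. With $\bar S=n_1^{-1}\sum_iS_i$ and $n_1/n\to1$, we obtain

$$P\{w^\top(\bar S-E\bar S)>z\}\le\exp[-z^2\{1+o(1)\}/2].$$

The unit sphere of $\|\cdot\|_*$ lies in a space of dimension at most $3Kk_n=o(\log n)$. For each fixed mesh it has a net with $n^{o(1)}$ points. Hence, for every fixed $a>0$,

$$P(\|\bar S-E\bar S\|_{\mathcal N}^2>2a\log n)\le n^{-a+o(1)}.$$

There are at most $n^{1/(2r+1)}$ blocks, and only two use the reduced value of $\tau$. By Lemma 2, with probability tending to one, $\|\bar S-\bar b\|_{\mathcal N}\le(1+\epsilon)\tau$ for all blocks simultaneously.

Also $\max_i\mathsf z_i\le c\log n$ with probability tending to one. On this event, (B.5) bounds every $\xi_i$ of Step 4 by $c(\ell h)^{-1/2}\log n=o\{(h\psi_n)^{-1}\}$, so none is clipped. On both events, the error at each grid point is at most

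$$\operatorname{bias}(w)+(1+\epsilon)\tau\|w\|_*\le(1+\epsilon)W(u,t).$$

Lemma 3 now yields, for every $\epsilon>0$,

$$\sup_{\vartheta\in\Theta}P_\vartheta\{\|\hat\beta-\beta\|_\infty>(1+\epsilon)C(\vartheta)\psi_n\}\to0.\tag{B.6}$$

Together with Lemma 4 and $|\hat\beta|\le\log n$, this gives $E_\vartheta\|\hat\beta-\beta\|_\infty\le\{C(\vartheta)+o(1)\}\psi_n$ uniformly on $\Theta$.

**Lower bound.** It suffices to prove (10), since $\vartheta_0\in\mathcal U$ and $\epsilon$ are arbitrary. We may take $\mathcal U$ open. We hold $p,f,\mu,\Omega$ fixed. Constants may now depend on the fixed objects chosen below.

*Step 1: reparametrization and choice of a bump.* With $t^*=\max(t,\delta_1)$, define

$$\mathcal L_b(z_1,z_2)(t)=\Big(z_1(t),\ z_2(t)+b(t^*)^\top\!\int\varphi_{t^*}z_1\Big).$$

Its inverse is $\mathcal L_{-b}$. Let $\Gamma$ be the covariance kernel of $\mathcal L_{-b}Z$. Then $G$ is obtained by applying $\mathcal L_b$ to both arguments of $\Gamma$, and (2) becomes

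$$\Gamma_{21}(t,s)=0,\qquad t\in\mathcal T_0,\ s\in\Delta_t.\tag{B.7}$$

The map $(b,\Gamma)\mapsto G$ is continuous in Lipschitz norms and preserves nonnegative definiteness.

Choose $t_0$ in the interior of $\mathcal T_0$ with $\omega\{I(t_0)\}>(1-\epsilon)C(\vartheta_0)$. Let $\chi$ be continuous, equal to $t_0$ on $[t_0-\epsilon_1,t_0+\epsilon_1]$, and of slope one elsewhere. Replace $b^{(m)}$ by $b^{(m)}\circ\chi$, retaining the lower derivatives at $t_0$, and multiply the resulting function by $1-\epsilon_1$. Keep $\Gamma$ fixed.

As $\epsilon_1\to0$, the change in $b$ tends to zero in Lipschitz norm. For small $\epsilon_1$ the new parameter lies in $\mathcal U$, and the strict inequality at $t_0$ persists by Lemma 1. We work at this parameter from now on. It has $[b]_r<L$, and $b^{(m)}$ is constant near $t_0$.

By (B.1), a function $g$ admissible in (7) has bounded derivatives up to order $m$. Let $\chi_0$ be smooth and compactly supported, with $0\le\chi_0\le1=\chi_0(0)$. Leibniz's rule gives $[g\chi_0(\cdot/R)]_r\le L+o(1)$ as $R\to\infty$. After a slight shrinkage we obtain a compactly supported $g$ with

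$$[g]_r\le L,\qquad0<\int g^\top I(t_0)g<\frac2{2r+1},\qquad\|g(0)\|_\varphi>(1-\epsilon)C(\vartheta_0).$$

*Step 2: least favorable directions.* Write $\eta_{t_0}(\mathbf e_k)=(D_k,d_k)$. Let $d_k^0(s)$ have first row zero and second row $\operatorname{cov}\{\tilde X_k(t_0),Z(s)\}$. Put $\Phi_k=\mathcal L_{-b}(d_k-d_k^0)$, with the operator acting on each row. By (5), $\Phi_{k,21}=0$ on $\Delta_{t_0}$ and $\Phi_{k,12}=0$ on $\Delta_{t_0}^+$.

Replace $\Phi_k$ by a smooth $L^2$ approximation whose $(2,1)$ and $(1,2)$ entries vanish on neighborhoods of $\Delta_{t_0}$ and $[t_0+\delta_2,t_0+\delta_1]$, respectively. Redefine $d_k=d_k^0+\mathcal L_b\Phi_k$, which is continuous, and put

$$\eta_k=(D_k,d_k),\qquad F_k=D_k-d_k(t_0)-d_k(t_0)^\top.$$

For a sufficiently close approximation,

$$Q=\int\Big\langle\sum_kg_k(y)\eta_k,\sum_kg_k(y)\eta_k\Big\rangle_{t_0}dy\in\Big(0,\frac2{2r+1}\Big).$$

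*Step 3: hypotheses.* Fix $R\ge2$ such that $g$ is supported in $[-R/2,R/2]$ and $2\sup\|g^{(m)}\|_\varphi\le LR^{r-m}$. Choose $A\asymp(h\log n)^{-1}$ disjoint intervals $U_a=[t_a-Rh,t_a+Rh)$ within distance $1/\log n$ of $t_0$. Let $U$ be their union. For $\sigma\in\{-1,1\}^A$, put

$$g_\sigma(t)=\sum_{a=1}^A\sigma_ag\{(t-t_a)/h\},\qquad b_\sigma=b+\psi_ng_\sigma.$$

The choice of $R$ gives $[\psi_ng_\sigma]_r\le L$. The Hölder inequality for $b_\sigma$ thus holds if both points lie where $b^{(m)}$ was made constant, or if neither lies in $U$. In the remaining case their distance is bounded below, and it follows from $[b]_r<L$ and $\psi_ng_\sigma^{(m)}=O(h^{r-m})$. Hence $[b_\sigma]_r\le L$.

For $\alpha,\alpha'\in\{1,2\}$, define

$$y_{k\alpha\alpha'}=g_{\sigma,k}\mathbf e_\alpha+\Phi_{k,\alpha\alpha'}\mathbf e_{\alpha'},\qquad\Xi_\sigma=\Big(c_0\,\mathrm{Id}+\sum_kg_{\sigma,k}F_k\Big)^{1/2},$$

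with $c_0$ so large that the matrix in parentheses is at least $\mathrm{Id}$. Put

$$\Gamma_\sigma(t,s)=\Gamma(t,s)+\psi_n\sum_{k,\alpha,\alpha'}y_{k\alpha\alpha'}(t)y_{k\alpha\alpha'}(s)^\top+\psi_n\Big(1-\frac{|t-s|}h\Big)_+\Xi_\sigma(t)\Xi_\sigma(s).$$

Each term is a nonnegative definite kernel. The middle sum equals

$$\sum_k\{g_{\sigma,k}(t)\Phi_k(s)+g_{\sigma,k}(s)\Phi_k(t)^\top\}+2g_\sigma(t)^\top g_\sigma(s)\,\mathrm{Id}$$

plus a diagonal matrix not depending on $\sigma$. The support conditions on $\Phi_k$ and the inequality $h<\delta_2$ imply (B.7) for $\Gamma_\sigma$.

The perturbations of $b$ and $\Gamma$ have Lipschitz norm $O(\psi_n/h)=o(1)$. The inequalities for $G$ and $v$ in (A2) and (A3) are strict. Therefore every $(b_\sigma,\Gamma_\sigma)$ defines a parameter in $\mathcal U$. Denote its Gaussian sampling law by $P_\sigma$.

*Step 4: the effect of one sign.* Reverse $\sigma_a$, and now let dots denote the resulting changes. All remainders are uniform in $\sigma$ and $a$. We have $\dot b(t)=-2\sigma_a\psi_ng\{(t-t_a)/h\}$ and

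$$\dot\Gamma(t,s)=\sum_k\{\dot b_k(t)\Phi_k(s)+\dot b_k(s)\Phi_k(t)^\top\}+\Pi(t,s).$$

Here $\Pi=O(\psi_n)$ vanishes outside $(U_a\times U)\cup(U\times U_a)$. Since $|g_\sigma(t)|$ does not depend on $\sigma$, we have $\Pi(t,t)=\sum_k\dot b_k(t)F_k$.

Apply $\mathcal L_{b_\sigma}$ to both arguments. Integration over $U_a$ contributes a factor $O(h)$, and integration over $U$ a factor $o(1)$. The subsequent change in $b_\sigma$ adds $\dot b(t)^\top\tilde X(t)$ to the centered response, which supplies the terms $d_k^0$. Consequently

$$\dot G(t,s)=\sum_k\{\dot b_k(t)d_k(s)+\dot b_k(s)d_k(t)^\top\}+\Pi(t,s)+o(\psi_n)\{1_{U_a}(t)+1_{U_a}(s)\}+O(h\psi_n).$$

For one subject, let $\iota_a$ indicate a visit in $U_a$. The last display gives

$$|\dot\Sigma|\le c\psi_n(h+\iota_a).\tag{B.8}$$

If the subject has a visit at $t\in U_a$ and no other visit in $U$, the choice of $F_k$ gives $\dot\Sigma=\sum_k\dot b_k(t)\eta_k[x]+o(\psi_n)$. A visit in $U_a$ together with a second visit in $U$ has probability $o(h)$. Averaging over the design therefore yields

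$$E\,\tfrac12\operatorname{tr}\{(\Sigma_\sigma^{-1}\dot\Sigma)^2\}=4h\psi_n^2\{Q+o(1)\}.$$

Let $l_a$ be the likelihood ratio, for one subject, of the reversed hypothesis to $P_\sigma$. For $0<z<1$, Gaussian integration gives, conditionally on the design,

$$E_\sigma l_a^z=1-\frac{z(1-z)}4\operatorname{tr}\{(\Sigma_\sigma^{-1}\dot\Sigma)^2\}+O(|\dot\Sigma|^3),\qquad E_\sigma(l_a^z-1)^2\le c|\dot\Sigma|^2 .$$

The log likelihood ratio $\Lambda_a$ of the full sample thus satisfies

$$E_\sigma e^{z\Lambda_a}=n^{-2z(1-z)Q+o(1)}.\tag{B.9}$$

For $a\ne a'$ we have $E\iota_a\iota_{a'}=O(h^2)$. The conditional Cauchy–Schwarz inequality and (B.8) give $\operatorname{cov}_\sigma(l_a^z,l_{a'}^z)=O(h^2\psi_n^2)=o(1/n)$. By independence of the subjects,

$$E_\sigma e^{z(\Lambda_a+\Lambda_{a'})}=\{1+o(1)\}E_\sigma e^{z\Lambda_a}E_\sigma e^{z\Lambda_{a'}}.\tag{B.10}$$

*Step 5: the signs cannot all be recovered.* Choose $\epsilon_2\in(0,1/2)$ with $Q/2+8Q\epsilon_2<1/(2r+1)$, and put $z=1/2+\epsilon_2$. Consider the law with density $e^{z\Lambda_a}/E_\sigma e^{z\Lambda_a}$ relative to $P_\sigma$. Apply Chernoff's bound using (B.9) at points on either side of $z$. It shows that, under this law, $\Lambda_a/\log n$ converges in probability to the derivative of the exponent, which is $4Q\epsilon_2$. Define

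$$\pi_a=\frac{e^{z\Lambda_a}}{E_\sigma e^{z\Lambda_a}}\,1(0<\Lambda_a<8Q\epsilon_2\log n).$$

By this convergence, (B.9) and (B.10),

$$E_\sigma\pi_a\to1,\qquad\pi_a\le n^{Q/2+8Q\epsilon_2+o(1)}=o(A),\qquad E_\sigma\pi_a\pi_{a'}\le1+o(1)\quad(a\ne a').$$

Thus $A^{-1}\sum_a\pi_a\to1$ in $L^2(P_\sigma)$. In particular, $P_\sigma(\max_a\Lambda_a>0)\to1$ uniformly in $\sigma$.

Under the uniform prior on $\sigma$, maximum likelihood maximizes the probability of recovering $\sigma$, and it fails whenever some $\Lambda_a>0$. The average success probability of every procedure therefore tends to zero.

Choose $u_0$ with $|\varphi(u_0)^\top g(0)|=\|g(0)\|_\varphi$. An estimator with uniform error less than $\psi_n\|g(0)\|_\varphi$ recovers every $\sigma_a$ from its value at $(t_a-\delta_1+u_0,t_a)$. This proves (10), and hence Theorem 1. ∎

### Proof of Theorem 2

Lemma 4 and $|\hat\beta|\le\log n$ give $E\|\hat\beta-\beta\|_\infty\le c\psi_n+c(\log n)/n$, which is $O(\psi_n)$. ∎

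### Proof of Theorem 3

Lemma 1 and the continuity of $\omega$ give $\hat C=C(\vartheta)+o(1)$ uniformly over good pilots. Since $C(\vartheta)$ is bounded away from zero, the coverage statement follows from (B.6). The converse (10) was proved above. ∎

## Appendix C. Estimation procedures

*Pilot estimates.* Divide $\mathcal T$ into $\lceil n^{1/4}\rceil$ equal cells, and use only the pilot subjects. Let $\hat p$ be the empirical distribution of $N_i$, and let $\hat f$ be the histogram of $T_{i1}$.

Average $Z_{i1}$ and $Z_{i1}Z_{i1}^\top$ within each cell of $T_{i1}$. Among subjects with $N_i\ge2$, average $Z_{i1}Z_{i2}^\top$ within each pair of cells of $(T_{i1},T_{i2})$. In all cases, clip each entry at $\pm n^{1/4}$ before averaging. The first average is $\hat\mu$. Subtracting products of $\hat\mu$ from the other two gives $\hat V$ and $\hat G$. Symmetrize so that $\hat G(t,s)=\hat G(s,t)^\top$.

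Compute $\hat\gamma$, $\hat v$ and $\hat b$ from (3), as in Kim et al. (2011). Then, for $t\in\mathcal T_0$ and $s\in\Delta_t$, replace $\hat G_{21}(t,s)$ and $\hat G_{12}(s,t)$ by $\hat\gamma_t(s)^\top\hat b(t)$. The pilot now satisfies (2).

Under (A1)–(A5), with probability at least $1-c/n$,

$$|\hat p-p|+\|\hat f-f\|_\infty+\|\hat\mu-\mu\|_\infty+\|\hat V-V\|_\infty+\|\hat G-G\|_\infty+\|\hat b-b\|_\infty\le c\rho_n.\tag{C.1}$$

Indeed, binomial tail bounds control $\hat p$ and $\hat f$, and show that every cell and every pair of cells contains at least $n^{1/2}/(c\log n)$ subjects. Discretization causes bias $O(n^{-1/4})$ by the Lipschitz conditions. Clipping causes bias of the same order, because the averaged entries have bounded second moments. Given the design, Bernstein's inequality bounds the deviations of all the averages by $c\rho_n$ with probability at least $1-c/n$. By (A3), the computation of $\hat b$ and the final replacement preserve this order.

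*The correction term.* Let $H_0$ be a $2\times2$ matrix function on $\mathcal T$, and let $H$ be one on $\mathcal T^2$. Put

$$\Upsilon_t(s;H)=\hat b(t)^\top\!\int H_{11}(s,s')\varphi_t(s')\,ds'.$$

Define $\zeta_t(H)=(0,d)$ by $d_{11}=d_{22}=0$ and

$$d_{21}(s)=1(s\in\Delta_t)\,\Upsilon_t(s;H),$$

$$d_{12}(s)=1(s\in\Delta_t^+)\,\hat\gamma_s(t)^\top\hat v(s)^{-1}\!\int\varphi_s(s')\{H_{21}(s,s')-\Upsilon_s(s';H)\}\,ds'.$$

Let $P(H_0,H)[x]$ have block row and block column $0$ equal to zero. For $j,j'\ge1$, its diagonal blocks are $H_0(t_j)$ and its off-diagonal blocks are $H(t_j,t_{j'})$. Set

$$\mathcal R_t(H_0,H)=\hat\Psi_t\{\zeta_t(H)+P(H_0,H)\}.$$

In this expression every argument of $H_0$ and $H$ is integrated. Collecting coefficients by Fubini's theorem gives

$$\mathcal R_t(H_0,H)=\int R_t^0(s)[H_0(s)]\,ds+\iint R_t^1(s,s')[H(s,s')]\,ds\,ds',\tag{C.2}$$

where $R_t^0(s)$ and $R_t^1(s,s')$ are linear maps from $\mathbb R^{2\times2}$ to $\mathbb R^K$ determined by the pilot. For a good pilot they are uniformly bounded, by part 3 of Lemma 1.

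With $\hat Z_{ij}=Z_{ij}-\hat\mu(T_{ij})$, the correction used in (8) is

$$\kappa_i(t)=\frac{R_t^0(T_{i1})[\hat Z_{i1}\hat Z_{i1}^\top-\hat V(T_{i1})]}{\hat f(T_{i1})}+1(N_i\ge2)\frac{R_t^1(T_{i1},T_{i2})[\hat Z_{i1}\hat Z_{i2}^\top-\hat G(T_{i1},T_{i2})]}{(1-\hat p_1)\hat f(T_{i1})\hat f(T_{i2})}.\tag{C.3}$$
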